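# Exponential Decay of Correlations in Planar Two-Spin Systems for General Disorder Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrarily weak random field destroys long-range order in the two-dimensional Ising model. For Gaussian fields, the influence of the boundary is known to decay exponentially. The proofs translate the field by a small constant, so they do not apply to laws with atoms, such as the $\pm\varepsilon$ field. We prove exponential decay at every positive temperature for every i.i.d. field that is not deterministic, with no density, symmetry or moment assumption. The theorem also covers antiferromagnets and the hard-core gas with bounded activities. In particular, after any positive density of sites of $\mathbb Z^2$ is deleted independently, the hard-core gas has exponentially decaying correlations at every fugacity. The proof borrows from the theory of $\ell_0$ attacks. In a box with $d$ sites we rewrite order $\sqrt d$ of the fields, and we use truncation to compare the effect with that of the boundary.

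## 1 Introduction

Imry and Ma [1] predicted that quenched disorder removes first-order phase transitions in two dimensions, and Aizenman and Wehr [2] proved it. Their theorem gives no rate at which the boundary condition is forgotten.

For the random field Ising model with Gaussian disorder, Chatterjee [3] obtained the first rate, and Aizenman and Peled [4] obtained a power law. Exponential decay was proved by Ding and Xia [5] and, at positive temperature, also by Aizenman, Harel and Peled [6]. Slower rates for general systems with Gaussian disorder appear in [7].

The arguments in [4, 5, 6] add a constant of order $1/L$ to every field in a box of side $L$. For a smooth density this is a mild change of measure. For a discrete law it is a singular one. For the $\pm\varepsilon$ field, exponential decay is known at strong disorder or high temperature (see [8]), and to our knowledge it has remained open at weak disorder and low temperature. For the hard-core gas with random activities, absence of crystallization was recently obtained in [9] by adapting the qualitative argument of [2].

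Our starting point is the work of Delgosha, Hassani and Pedarsani [10] on classification under $\ell_0$ attacks. They consider $d$ independent coordinates whose laws move by order $1/\sqrt d$. Such a move leaves the likelihood ratio of order one, and a maximal coupling realizes it by rewriting order $\sqrt d$ coordinates. Rewriting coordinates, unlike translating them, makes sense for every law. Moreover, a planar box with $d$ sites has order $\sqrt d$ boundary sites. A statistically mild $\ell_0$ attack on the disorder is therefore just strong enough to compete with the boundary condition.

Our contributions are the following.

- We prove exponential decay for ferromagnetic, antiferromagnetic and hard-core two-spin systems on $\mathbb Z^2$ with general i.i.d. disorder.
- We bound the surface tension from below using a sparse perturbation of the disorder, in place of the Gaussian translation.
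- We show that two samples with opposite boundary conditions cannot disagree along straight paths with probability tending to one. As in [10], a few extreme terms could dominate the sums involved, and we control them by truncation.

The overall plan is due to Ding and Xia [5]: a crossing bound gives tortuosity, tortuosity gives decay faster than $1/L$, and a percolation argument finishes. Our use of surface tension follows [4, 6], and the tortuosity step is a version of the argument of Aizenman and Burchard [11]. The identities in Lemma 2 are essentially those of [6], with roots in [12, 13, 14]. Related perturbations and covariance bounds have been used to bound fluctuations from below [15, 16]. We prove every version that we need.

We use the following notation. We write $\Lambda_r(z)=\{v\in\mathbb Z^2:\|v-z\|_\infty\le r\}$ and $\Lambda_r=\Lambda_r(0)$. Distances are Euclidean unless stated otherwise, and paths and circuits use nearest-neighbor edges. Constants $c,C>0$ may change from line to line and depend only on the model, unless other dependence is indicated.

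## 2 Problem Formulation

Fix $\gamma\in[0,\infty)$, and let the *activities* $(\lambda_v)_{v\in\mathbb Z^2}$ be i.i.d. with law $\nu$ on $[0,\infty)$. Let $\Lambda\subset\mathbb Z^2$ be finite and let $\xi$ be a boundary condition. A configuration $s\in\{0,1\}^{\mathbb Z^2}$ that equals $\xi$ outside $\Lambda$ has weight

$$W_\Lambda(s)=\prod_{v\in\Lambda}\lambda_v^{s_v}\prod_{\text{edges } uv \text{ meeting }\Lambda}\gamma^{s_us_v},\qquad 0^0:=1 .$$

The total weight is $Z_\Lambda^\xi\ge1$, and the normalized measure is $\mu_\Lambda^\xi$. The case $\gamma>1$ is ferromagnetic, $0<\gamma<1$ is antiferromagnetic, and $\gamma=0$ is the hard-core gas. We study the *boundary influence*

$$m(L):=\mathbb E\Big[\max_{\xi,\xi'}\big|\mu^{\xi}_{\Lambda_L}(s_0=1)-\mu^{\xi'}_{\Lambda_L}(s_0=1)\big|\Big].$$

Set $e_v=1$ if $\gamma\ge1$ and $e_v=(-1)^{v_1+v_2}$ if $\gamma<1$. We order configurations by the spins $\sigma_v=e_v(2s_v-1)$. The largest and smallest boundary conditions are denoted by $+$ and $-$.

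Given the activities, sample $\sigma\sim\mu_\Lambda^+$ and $\sigma'\sim\mu_\Lambda^-$ independently. Independently open each edge of $\mathbb Z^2$ with probability $p=1-\min(\gamma,1/\gamma)$. The *disagreement graph* $D$ consists of the vertices with $(\sigma_v,\sigma'_v)=(+,-)$ and the open edges between them. It contains every vertex of $\Lambda^c$. The symbol $\leftrightarrow$ denotes connection in $D$. We write $P_\Lambda,E_\Lambda$ for this experiment with the activities fixed, and $\mathbb P_\Lambda,\mathbb E_\Lambda$ when they are averaged too.

For concentric boxes $B\subsetneq\Lambda$, let $A=\Lambda\setminus B$. The *surface tension* is

$$T:=-\log P_A(B\not\leftrightarrow\Lambda^c).$$

It depends only on the activities $\lambda_A$ in $A$.

## 3 Main Results

We make two assumptions.

**Assumption 1.** The law $\nu$ is not a point mass.

**Assumption 2.** If $\gamma=0$, then $\nu$ has bounded support.

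Assumption 1 cannot be dropped, since the models without disorder have phase transitions.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$ such that $m(L)\le Ce^{-cL}$ for all $L$.*

The proof, in Appendix E, combines the theorems below. Both assumptions are in force from now on.

### 3.1 Sparse Perturbation: Lower Bound on the Surface Tension

By Assumption 1, there are disjoint compact intervals $I_-,I_+\subset[0,\infty)$ of positive $\nu$-measure, with $I_-$ to the left of $I_+$. Let $\nu_\pm=\nu(\cdot\mid I_\pm)$ and $t_0=\min\{\nu(I_-),\nu(I_+)\}$. For $|t|\le t_0$, define the probability measure

$$\nu_t:=\nu+t(\nu_+-\nu_-).$$

Let $\mathbb P^t_\Lambda$ be defined like $\mathbb P_\Lambda$, except that $\lambda_v$ has law $\nu_{e_vt}$ for $v\in B$. The maximal coupling of $\nu$ and $\nu_t$ changes a value with probability $|t|$. Thus $t=K/\sqrt{|B|}$ corresponds to rewriting about $K\sqrt{|B|}$ activities.

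**Theorem 2.** *Let $N=\#\{v\in B:v\leftrightarrow\Lambda^c\}$. For $0\le t\le t_0$ and every event $\mathcal E$,*

$$\int_0^t\mathbb E^u_\Lambda[N\mid\lambda_A]\,du\le CT,\tag{1}$$

$$\mathbb E_\Lambda[N\mid\lambda_A]\le C\sqrt{|B|}\;T,\tag{2}$$

$$\mathbb P^t_\Lambda(\mathcal E)\le e^{Ct^2|B|}\,\mathbb P_\Lambda(\mathcal E)^{1/2}.\tag{3}$$

Appendix A contains the proof.

### 3.2 Cutting: Upper Bound on the Surface Tension

Take integers $r_1<r_2<r_3<r_4$, and let $B=\Lambda_{r_1}$ and $\Lambda=\Lambda_{r_4}$. Define

$$N':=\#\{v\in\Lambda_{r_3}\setminus\Lambda_{r_2}:v\leftrightarrow\Lambda^c\}.$$

Let $H$ be the least number of vertices of $\Lambda_{r_3}$ on a path in $D$ from $\Lambda^c$ to $\Lambda_{r_2}$, with $H=\infty$ if there is no such path. We always have $H>r_3-r_2$.

**Theorem 3.** *For every integer $n\ge1$,*

$$e^{-T}\ge E_A\big[\mathbb 1[H>n]\,e^{-CN'/n}\big].$$

In words, if all crossing paths are long, then $D$ is cheap to cut. This is proved in Appendix B.

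### 3.3 Truncation and Tortuosity

A *run of width $w$* along a segment $I\subset\mathbb R^2$ is a path in $D$ that stays within distance $w$ of $I$, starts within distance $w$ of one endpoint, and ends within distance $w$ of the other. For positive integers $w$ and $M$, let

$$\pi(w,M):=\sup_I\ \mathbb P_{\Lambda_{Mw}}(\text{there is a run of width } w \text{ along } I),$$

where $I$ ranges over segments of length $14w$ with midpoint in $[0,1]^2$.

**Theorem 4.** *There is $M_0\ge10$ such that $\liminf_{w\to\infty}\pi(w,M_0)<1$.*

The proof, in Appendix C, plays (1) against Theorem 3. The number of disagreements in a block may be heavy-tailed, so we truncate it at a high quantile. The level is high enough that the blocks near the boundary usually stay below it. It is also low enough that the sum over the far more numerous interior blocks concentrates.

For real $K,L>0$, consider paths in $D$ that start at a vertex $x$, have at most $KL$ edges, end at distance at least $L$ from $x$, and stay at $\ell_\infty$ distance more than $L$ from $\Lambda^c$. Let $q_K(L)$ be the supremum, over $x$ and finite $\Lambda$, of the $\mathbb P_\Lambda$-probability that such a path exists.

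**Theorem 5.** *For every $K$ there are $c_K,C_K>0$ such that $q_K(L)\le C_Ke^{-c_KL}$ for all $L$.*

Appendix D deduces this from Theorem 4.

### 3.4 Two Examples

**Corollary 1.** *In each of the following models on $\mathbb Z^2$, the boundary influence decays exponentially, the Gibbs measure is almost surely unique, and $\mathbb E|\mathrm{Cov}(s_u,s_v)|\le Ce^{-c|u-v|}$.*

1. *The Ising model with coupling $J\in\mathbb R$, inverse temperature $0<\beta<\infty$, and any non-constant i.i.d. real fields $h_v$.*
2. *The hard-core gas at any fugacity $\lambda>0$ on the open sites of Bernoulli site percolation with parameter in $(0,1)$.*

**Remark 1.** Our constants are not explicit, and they depend on the temperature. Unlike the Gaussian results [5, 6], Corollary 1 makes no claim at $\beta=\infty$.

## 4 Conclusion

At positive temperature, any genuinely random i.i.d. field makes a nearest-neighbor two-spin system on $\mathbb Z^2$ forget its boundary exponentially fast. No smoothness of the disorder is needed, because rewriting order $\sqrt d$ of $d$ fields does the work of translating all of them. Ground states with atomic disorder and non-planar interactions lie outside the present argument.

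## Appendix A. Proof of Theorem 2

We use two lemmas throughout. They are proved after the theorem.

**Lemma 1.** *(a) The measure $\mu^\xi_\Lambda$ is stochastically increasing in $\xi$.*

*(b) If $\Lambda'\subset\Lambda$ and $f\ge0$ is an increasing function of $D$, then $E_\Lambda f\le E_{\Lambda'}f$.*

*(c) Let $V_1,\dots,V_k\subset\Lambda$ be disjoint, and let $f_i\ge0$ be an increasing function of the restriction of $D$ to $V_i$. Then $\mathbb E_\Lambda\prod_if_i\le\prod_i\mathbb E_{V_i}f_i$.*

*(d) Every symmetry $g$ of $\mathbb Z^2$ maps the law of $D$ under $\mathbb P_\Lambda$ to its law under $\mathbb P_{g\Lambda}$.*

**Lemma 2.** *(a) For $v\in\Lambda$,*

$$\delta_v:=\mu_\Lambda^+(\sigma_v=+)-\mu_\Lambda^-(\sigma_v=+)=P_\Lambda(v\leftrightarrow\Lambda^c).$$

*In particular, $m(L)=\mathbb P_{\Lambda_L}(0\leftrightarrow\Lambda_L^c)$.*

*(b) For fixed $\lambda_A$, the function $F:=\log(Z_\Lambda^+/Z_\Lambda^-)$ takes its values in an interval of length $T<\infty$.*

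*Proof of Theorem 2.* Fix $v\in B$. Splitting according to the value of $s_v$ gives $Z_\Lambda^\pm=Z_0^\pm(1+\lambda_vR^\pm)$, where $Z_0^\pm$ and $R^\pm$ do not depend on $\lambda_v$. Each $R^\pm$ is a weighted average of $1,\gamma,\dots,\gamma^4$. Lemma 1(a), applied with $\lambda_v=1$, shows that $e_v(R^+-R^-)\ge0$. Hence

$$e_v\frac{\partial F}{\partial\lambda_v}=\frac{|R^+-R^-|}{(1+\lambda_vR^+)(1+\lambda_vR^-)},\qquad \delta_v=\frac{\lambda_v|R^+-R^-|}{(1+\lambda_vR^+)(1+\lambda_vR^-)}.$$

The first expression is at least $c|R^+-R^-|$ on the convex hull of $I_-\cup I_+$. The second is at most $C|R^+-R^-|$ on the whole support of $\nu$. For $\gamma>0$ this holds because $R^+\ge\min(1,\gamma^4)$, and for $\gamma=0$ it holds by Assumption 2. Since $I_-$ and $I_+$ are a positive distance apart,

$$e_v\int F\,d(\nu_+-\nu_-)(\lambda_v)\ge c\,\delta_v ,$$

where the right side may be evaluated at any $\lambda_v$ in the support of $\nu$.

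The function $\phi(t)=\mathbb E_\Lambda^t[F\mid\lambda_A]$ is a polynomial in $t$. The product rule and Lemma 2(a) give

$$\phi'(t)\ge c\sum_{v\in B}\mathbb E^t_\Lambda[\delta_v\mid\lambda_A]=c\,\mathbb E^t_\Lambda[N\mid\lambda_A].\tag{4}$$

By Lemma 2(b), $\phi(t)-\phi(0)\le T$. Integrating (4) proves (1).

Next, $d\nu_t/d\nu=1+t\chi$, where $\chi=\mathbb 1_{I_+}/\nu(I_+)-\mathbb 1_{I_-}/\nu(I_-)$ is bounded and has mean zero. Therefore

$$\phi'(0)=\mathrm{Cov}\Big(F,\sum_{v\in B}e_v\chi(\lambda_v)\,\Big|\,\lambda_A\Big)\le CT\sqrt{|B|}.$$

With (4), this proves (2). Finally, $d\mathbb P^t_\Lambda/d\mathbb P_\Lambda$ has second moment $(1+t^2\int\chi^2d\nu)^{|B|}$, so (3) follows from the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 1.* We use the four functions theorem [17]. It states that if nonnegative functions on $\{\pm1\}^\Lambda$ satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

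In the variables $\sigma$, each edge weight $b$ satisfies

$$b(+,-)\,b(-,+)=(1-p)\,b(+,+)\,b(-,-).\tag{5}$$

Thus $W_\Lambda(x)W_\Lambda(y)\le W_\Lambda(x\vee y)W_\Lambda(x\wedge y)$, where $x$ and $y$ include the boundary spins. Write $W^\xi$ for the weight with boundary condition $\xi$. For $\xi\le\xi'$ and increasing $f\ge0$, apply the theorem to $fW^\xi,W^{\xi'},fW^{\xi'},W^\xi$. This gives (a).

For (b), condition on both configurations outside $\Lambda'$ and use (a). For (c), do the same for each $V_i$ in turn, and then use the independence of the activities in the sets $V_i$.

For (d), a lattice symmetry either preserves the order or reverses it. In the second case we also exchange the two samples. This maps $(\sigma,\sigma')$ to $(-\sigma',-\sigma)$, which preserves $D$. ∎

*Proof of Lemma 2.* Fix the set $U=\{v:\sigma_v\ne\sigma'_v\}$ and the common spins outside $U$, and write $\eta=\sigma|_U$. In the product of the two weights, the activity factors do not depend on $\eta$. Neither do the factors of edges with at most one endpoint in $U$. By (5), an edge inside $U$ contributes a constant times $(1-p)+p\,\mathbb 1[\eta_u=\eta_v]$.

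Let $\omega$ be the set of open edges inside $U$ that meet the domain and whose endpoints have equal $\eta$. The joint weight of $(\eta,\omega)$ is then proportional to

$$\prod_e p^{\omega_e}(1-p)^{1-\omega_e}\cdot\mathbb 1[\eta\text{ is constant on each cluster of }\omega].\tag{6}$$

Given $\omega$, clusters that touch the boundary have sign $+$ and belong to $D$. The other clusters have uniform signs. Since $\delta_v=E_\Lambda[\eta_v\mathbb 1[v\in U]]$, part (a) follows. The formula for $m(L)$ also uses Lemma 1(a).

For (b), let $Z_A^{\xi,\tau}\ge1$ be the partition function of $A$ with $\xi$ on $B$ and $\tau$ on $\Lambda^c$. Then $Z_\Lambda^\tau=\sum_\xi w(\xi)Z_A^{\xi,\tau}$, with weights $w(\xi)\ge0$ that do not depend on $\tau$. By the four functions theorem, $Z_A^{\xi,+}/Z_A^{\xi,-}$ is increasing in $\xi$. So $F$ lies in an interval of length

$$\log\frac{Z_A^{+,+}Z_A^{-,-}}{Z_A^{+,-}Z_A^{-,+}}.$$

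Expand the numerator and denominator as in (6). In the numerator, $\eta$ has the same sign on $B$ and $\Lambda^c$, and in the denominator it has opposite signs. A set $\omega$ contributes equally to both unless it connects $B$ to $\Lambda^c$, in which case it contributes nothing to the denominator. The length therefore equals $T$. ∎

## Appendix B. Proof of Theorem 3

There is $\theta>0$ such that, given all other spins of both samples, a vertex $v\in A$ lies outside $D$ with probability at least $\theta$. Indeed, if $\gamma>0$, each sample takes the value $s_v=\mathbb 1[\lambda_v\ge1]$ with probability at least $1/(1+\max(\gamma,1/\gamma)^4)$. If $\gamma=0$, each takes the value $0$ with probability at least $1/(1+\lambda_v)$, and Assumption 2 applies. By the chain rule, a set $V\subset A$ misses $D$ with probability at least $\theta^{|V|}$, given the edges and the spins outside $V$.

Let $\tau(v)$ be the least number of vertices of $\Lambda_{r_3}$ on a path in $D$ from $\Lambda^c$ to $v$. For $1\le j\le n$, put

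$$U_j=\{v:\tau(v)\le j-1\},\qquad S_j=\{v\in\Lambda_{r_3}:\tau(v)=j\}.$$

Every neighbor of $U_j$ in the graph $D$ lies in $U_j\cup S_j$. Also, $H>j$ exactly when $U_j\cup S_j$ misses $\Lambda_{r_2}$.

Fix possible values $(U,S)$ that miss $\Lambda_{r_2}$. Let $V$ be the set of lattice neighbors of $S$ outside $U\cup S$. Then $V\subset A$ and $|V|\le4|S|$.

Deleting $V$ from $D$ preserves the event $\{U_j=U,\ S_j=S\}$. This is because optimal paths to $U\cup S$ stay in $U\cup S$, and deletion cannot decrease $\tau$. After the deletion, the set of vertices connected to $\Lambda^c$ is exactly $U\cup S$, which misses $B$. Conditioning on the edges and on the spins outside $V$, we get

$$P_A(U_j=U,\ S_j=S,\ B\not\leftrightarrow\Lambda^c)\ge\theta^{4|S|}P_A(U_j=U,\ S_j=S).$$

Summing over $(U,S)$ gives $e^{-T}\ge E_A[\mathbb 1[H>n]\,\theta^{4|S_j|}]$.

When $H>n$, the sets $S_1,\dots,S_n$ are disjoint and their vertices are counted by $N'$. Averaging over $j$ and using the convexity of $x\mapsto\theta^{4x}$ completes the proof. ∎

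## Appendix C. Proof of Theorem 4

Suppose that the theorem fails, so that

$$\lim_{w\to\infty}\pi(w,M')=1\quad\text{for every } M'\ge10.\tag{7}$$

We will choose a large $K$, then a large integer $M\ge20$, and then let $w\to\infty$. The notation $o(1)$ refers to this last limit. Put

$$\ell=20w,\qquad B=\Lambda_{M\ell},\qquad\Lambda=\Lambda_{(M+20)\ell}.$$

The following lemma is proved after the theorem.

**Lemma 3.** *Under (7), there is an increasing event $\mathcal N$ with $\mathbb P_\Lambda(\mathcal N)=1-o(1)$ on which $D$ has a connected subgraph with the following properties. It meets both $\Lambda_{9w}$ and $\Lambda^c$. For every $z\in B$ and $\rho\in\{\ell,3\ell\}$, it contains a circuit in $\Lambda_{3\rho}(z)\setminus\Lambda_\rho(z)$ that surrounds $\Lambda_\rho(z)$.*

*Proof of Theorem 4.* For $z\in\ell\mathbb Z^2$, let $X_z$ be the number of vertices of $\Lambda_\ell(z)$ that are connected in $D$ to a vertex at $\ell_\infty$ distance $3\ell$ from $z$. This is an increasing function of the restriction of $D$ to $\Lambda_{3\ell}(z)$.

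**Truncation.** Let $X$ have the law of $X_0$ under $\mathbb P_{\Lambda_{9\ell}}$. Let $x$ be the largest integer with $\mathbb P(X\ge x)\ge1/(100M)$, and define

$$Y_z=\min(X_z,x),\qquad a=\mathbb E\min(X,x).$$

On $\mathcal N$ we have $X_0\ge10w$, and $\mathbb P_{\Lambda_{9\ell}}(\mathcal N)=1-o(1)$ by Lemma 1(b). Thus, for large $w$,

$$\mathbb P(X>x)<\frac1{100M},\qquad x\le100Ma,\qquad a\ge\frac\ell4.\tag{8}$$

**Blocks near the boundary.** We apply Theorem 3 with $r_2=(M+9)\ell$, $r_3=(M+11)\ell$ and $n=\ell$. Then $H>n$ always holds.

There are at most $12M$ points $z\in\ell\mathbb Z^2$ with $\|z\|_\infty=(M+10)\ell$. Each satisfies $\Lambda_{9\ell}(z)\subset A$, and $N'$ is at most the sum of their $X_z$. By Lemma 1, (8) and Markov's inequality,

$$\mathbb P_A(N'>100Ma)\le\mathbb P_A(\text{some }X_z>x)+\mathbb P_A\Big(\sum_zY_z>100Ma\Big)\le0.12+0.12<\frac14 .$$

Let $\mathcal G$ be the event that $P_A(N'\le100Ma)\ge1/2$. It depends only on $\lambda_A$ and has probability at least $1/2$. Theorem 3 and (8) give

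$$T\le\log2+\frac{CMa}{\ell}\le\frac{C'Ma}{\ell}\quad\text{on }\mathcal G.\tag{9}$$

**Interior blocks.** Now let $z$ range over the $n_0=(2M-1)^2$ points of $\ell\mathbb Z^2\cap\Lambda_{(M-1)\ell}$. On $\mathcal N$, the annulus $\Lambda_{9\ell}(z)\setminus\Lambda_{3\ell}(z)$ contains a surrounding circuit on which $\sigma=+$ and one on which $\sigma'=-$.

Fix the activities and condition on the outermost such circuit in each sample, whenever both exist. Inside its circuit, $\sigma$ has a plus measure on a subset of $\Lambda_{9\ell}(z)$, which dominates $\mu^+_{\Lambda_{9\ell}(z)}$. The reverse domination holds for $\sigma'$. Hence

$$E_\Lambda Y_z\ge P_\Lambda(\mathcal N)\,E_{\Lambda_{9\ell}(z)}Y_z\ge E_{\Lambda_{9\ell}(z)}Y_z-xP_\Lambda(\mathcal N^c).$$

Averaging and using (8), we get $\mathbb E_\Lambda Y_z\ge(1-o(1))a$.

By Lemma 1(c), $\mathbb E_\Lambda Y_zY_{z'}\le a^2$ when $\|z-z'\|_\infty>18\ell$. For each $z$ there are at most $37^2$ remaining points $z'$, and for these $\mathbb E_\Lambda Y_zY_{z'}\le xa\le100Ma^2$. It follows that

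$$\mathbb E_\Lambda\Big(\sum_zY_z-n_0a\Big)^2\le\Big(\frac CM+o(1)\Big)(n_0a)^2 .$$

On $\mathcal N$, each vertex counted by $X_z$ is connected to the circuit around $\Lambda_\ell(z)$, and hence to $\Lambda^c$. A vertex lies in at most nine of the boxes $\Lambda_\ell(z)$, so $N\ge\frac19\sum_zY_z$ on $\mathcal N$. Since $n_0\ge2M^2$, Chebyshev's inequality gives

$$\mathbb P_\Lambda(N<M^2a/9)\le C/M+o(1).\tag{10}$$

**The sparse perturbation.** Let $t_1=K/(M\ell)$, which is at most $t_0$ for large $w$. We have $t_1^2|B|\le9K^2$. By (3) and (10), we can choose $M$, depending on $K$, so that for large $w$,

$$\mathbb P^t_\Lambda(N<M^2a/9)\le\frac14\qquad(0\le t\le t_1).$$

The probability of $\mathcal G$ does not depend on $t$. Thus $\mathbb E_\Lambda^t[N\mathbb 1_{\mathcal G}]\ge M^2a/36$ for these $t$. Multiply (1) by $\mathbb 1_{\mathcal G}$, take expectations, and use (9). This yields

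$$\frac{KMa}{36\,\ell}\le C\,\mathbb E[T\mathbb 1_{\mathcal G}]\le\frac{C''Ma}{\ell},$$

where $C''$ depends only on $\gamma$ and $\nu$. Choosing $K>36C''$ gives a contradiction. ∎

*Proof of Lemma 3.* By (7) with $M'=120M$, there is a segment $I$ along which a run of width $w$ exists with $\mathbb P_{\Lambda_{6M\ell}}$-probability $1-o(1)$. Let $u$ be its unit direction.

Consider the points $y$ of the grid $4w(\mathbb Zu+\mathbb Zu^\perp)$ with $|y|\le3M\ell$. They form a connected subset of that grid, of size $O(M^2)$. For each $y$, take an integer translate of $I$ and one of its $90^\circ$ rotation, both with midpoint within distance $1$ of $y$. Let $\mathcal N$ be the event that all these segments have runs of width $w$. Each corresponding translate of $\Lambda_{6M\ell}$ contains $\Lambda$. Lemma 1(b), Lemma 1(d) and a union bound therefore give $\mathbb P_\Lambda(\mathcal N)=1-o(1)$.

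A run at $y$ extends at least $6w-1$ from $y$ in both directions along its axis, and deviates at most $w+1$ sideways. By planarity, the run at $y$ in direction $u$ meets the perpendicular runs at $y$ and $y\pm4wu$. The same holds with $u$ and $u^\perp$ exchanged. So the union $G_y$ of the two runs at $y$ is connected, lies within distance $9w$ of $y$, and meets $G_{y'}$ for each grid neighbor $y'$. The union of all the $G_y$ is thus connected, and it meets $\Lambda_{9w}$ and $\Lambda^c$.

Given $z$ and $\rho$, take a grid cycle that surrounds $z$ and stays within distance $6w$ of the square $\{v\in\mathbb R^2:\|v-z\|_\infty=2\rho\}$. Following the sets $G_y$ along this cycle gives a closed walk in $D$ that winds around $z$ and stays within distance $15w<\rho$ of the square. This walk contains the required circuit. ∎

## Appendix D. Proof of Theorem 5

Call $K$ *admissible* if $q_K$ decays exponentially. Every $K<1$ is admissible, and so is every number smaller than an admissible one. Suppose that the supremum $K_*\ge1$ of the admissible numbers is finite.

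By Theorem 4, there is $c_0>0$ such that $\pi(w,M_0)\le1-c_0$ for infinitely many $w$. We only use such $w$, with $w\ge4$. Put $r=nw$, where the integer $n\ge\max(34,M_0)$ is chosen below.

**Straight and fast blocks.** Call $z\in r\mathbb Z^2$ *straight* if there is a run of width $w/2$ along some segment that starts in $\Lambda_r(z)$ and has length in $[r,r+1)$.

Round the endpoints of that segment to $(w/4)\mathbb Z^2$. This gives a run of width $3w/4\le w-1$ along one of at most $Cn^4$ fixed segments. In each of these, choose at least $n/(8M_0)$ subsegments of length $14w$, with midpoints spaced $4M_0w$ apart and at least $8w$ from the ends. The long run contains a run of width $w$ along each subsegment. The boxes of radius $M_0w$ around the rounded midpoints are disjoint and contain these runs. By Lemma 1,

$$\mathbb P_{\Lambda_{20r}(z)}(z\text{ is straight})\le\alpha_n:=Cn^4(1-c_0)^{n/(8M_0)}.$$

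For an admissible $K$, call $z$ *fast* if $D$ has a path in $\Lambda_{3r}(z)$ whose endpoints are at some distance $\rho\ge w/2$ and which has at most $K\rho$ edges. A union bound over the endpoints gives

$$\mathbb P_{\Lambda_{20r}(z)}(z\text{ is fast})\le\alpha'_w:=Cr^4C_Ke^{-c_Kw/2}.$$

Both events are increasing. Note that $\alpha_n\to0$ as $n\to\infty$, and that $\alpha'_w\to0$ as $w\to\infty$ for fixed $n$ and $K$.

**Decomposing a path.** Let $\kappa=\sqrt{1+n^{-2}}-1$ and $K'=K_*(1+\kappa/8)\le2K_*$. For large $L$, consider a path as in the definition of $q_{K'}(L)$, and put $k=\lfloor L/(r+2)\rfloor\ge L/(2r)$.

For $0\le i<k$, let $x_i$ be the first vertex of the path at distance at least $i(r+2)$ from its start. The $i$-th *piece* runs from $x_i$ until the path first reaches distance at least $r$ from $x_i$. The pieces are edge-disjoint. Define $z_i\in r\mathbb Z^2$ by $x_i\in z_i+[0,r)^2$.

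The boxes $\Lambda_{20r}(z_i)$ lie in $\Lambda$, and two of them are disjoint when their indices differ by at least $100$. Moreover,

$$\sum_i\|z_{i+1}-z_i\|_1/r\le K'L/r+2k\le(4K_*+2)k.$$

Hence there are at most $C_1^k$ possible sequences $(z_i)$, where $C_1$ depends only on $K_*$.

Take a union bound over these sequences and over sets of indices, and apply Lemma 1(c) within one residue class modulo $100$. Outside an event of probability at most

$$(2C_1)^k\big(\alpha_n^{k/200}+(\alpha'_w)^{\kappa k/800}\big),\tag{11}$$

every possible sequence has fewer than $k/2$ straight terms and fewer than $\kappa k/8$ fast terms. Here we take $\alpha_n,\alpha'_w\le1$, as the choices below ensure.

**Counting edges.** If $z_i$ is not fast, the $i$-th piece has at least $Kr$ edges. If $z_i$ is also not straight, the piece has a vertex $y$ at distance more than $w/2$ from the segment joining its endpoints. The distances from $y$ to the two endpoints each exceed $w/2$, and their sum is at least $\sqrt{r^2+w^2}=r(1+\kappa)$. Such a piece has at least $Kr(1+\kappa)$ edges. Outside the exceptional event, the number of edges of the path is therefore at least

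$$Krk\Big(1-\frac\kappa8+\Big(\frac12-\frac\kappa8\Big)\kappa\Big)\ge Krk\Big(1+\frac\kappa4\Big).\tag{12}$$

**Choosing the parameters.** First choose $n$ so that $2C_1\alpha_n^{1/200}\le e^{-1}$. This fixes $\kappa$ and $K'$. Next choose an admissible $K$ with $K(1+\kappa/4)>K'$. Finally choose $w$ so large that

$$2C_1(\alpha_w')^{\kappa/800}\le e^{-1}\qquad\text{and}\qquad K\Big(1+\frac\kappa4\Big)\frac r{r+2}>K'.$$

For large $L$, the bound (12) exceeds $K'L$. So the path can exist only on the exceptional event, and (11) gives $q_{K'}(L)\le2e^{-k}$. Thus $K'>K_*$ is admissible, a contradiction. ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $K$ and $\ell$ be positive integers, and take $(r_1,r_2,r_3,r_4)=(\ell,3\ell,4\ell,6\ell)$. The constants $C$ below do not depend on $K$ or $\ell$.

Theorem 3 with $n=1$ gives $T\le C\ell^2$. Put $\zeta=P_A(H\le K\ell)$. If $\zeta\le1/2$, we use Theorem 3 with $n=K\ell$ and apply Jensen's inequality under $P_A(\cdot\mid H>K\ell)$. This gives $T\le2\zeta+CE_A[N']/(K\ell)$. In either case,

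$$T\le C\ell^2\zeta+\frac{C}{K\ell}E_A[N'].$$

If $H\le K\ell$, then $D$ has a path of at most $K\ell$ edges that crosses $\{3\ell\le\|v\|_\infty\le4\ell\}$ and stays in this annulus. Hence $\mathbb E\zeta\le32\ell\,q_K(\ell)$.

Every $v\in\Lambda_{4\ell}\setminus\Lambda_{3\ell}$ has $\Lambda_\ell(v)\subset A$, and every $v\in B$ has $\Lambda\subset\Lambda_{7\ell}(v)$. By Lemmas 1 and 2(a),

$$\mathbb E_AN'\le C\ell^2m(\ell),\qquad\mathbb E_\Lambda N\ge|B|\,m(7\ell).$$

Combining these bounds with (2), we obtain

$$m(7\ell)\le\frac CK\,m(\ell)+C\ell^2q_K(\ell).$$

Fix $K$ with $C/K\le1/14$. By Theorem 5, the numbers $u_j=7^jm(7^j)$ satisfy $u_{j+1}\le u_j/2+o(1)$. Hence $u_j\to0$, and we may fix $r=7^j$ such that $\varepsilon:=8r\,m(r)$ satisfies $4\varepsilon^{1/49}\le1/2$.

Call $z\in r\mathbb Z^2$ *crossed* if $D$ connects $\Lambda_r(z)$ to a vertex at $\ell_\infty$ distance $3r$ from $z$. In that case, one of the $8r$ vertices $v$ with $\|v-z\|_\infty=r$ is connected to $\Lambda_r(v)^c$. Therefore $\mathbb P_{\Lambda_{3r}(z)}(z\text{ is crossed})\le\varepsilon$.

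Let $L\ge20r$ and $k=\lfloor L/(2r)\rfloor$, and suppose that $0\leftrightarrow\Lambda_L^c$. Record the squares $z+[0,r)^2$ that the connecting path visits before it leaves $\Lambda_{L-4r}$, and erase loops. This gives a self-avoiding chain of $k$ crossed points of $r\mathbb Z^2$ that starts at $0$ and whose boxes $\Lambda_{3r}(z)$ lie in $\Lambda_L$.

There are at most $4^k$ such chains. In each, at least $k/49$ points are congruent modulo $7r\mathbb Z^2$, and these have disjoint boxes. Lemma 1(c) gives

$$m(L)\le4^k\varepsilon^{k/49}\le2^{-k},$$

which proves the theorem. ∎

*Proof of Corollary 1.* The Ising model corresponds to $\gamma=e^{4\beta J}$ and $\lambda_v=e^{2\beta h_v-8\beta J}$. The diluted hard-core gas corresponds to $\gamma=0$ and $\lambda_v\in\{0,\lambda\}$. Both satisfy Assumptions 1 and 2, so Theorem 1 applies.

By Lemma 1(a), the measures $\mu^\pm_{\Lambda_L}$ converge monotonically, and every Gibbs measure lies stochastically between the two limits. Since $m(L)\to0$, these ordered limits almost surely have the same one-site marginals, so they coincide.

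Finally, let $u\ne v$ and $L=\|u-v\|_\infty-1$. Conditioning on the spins outside $\Lambda_L(u)$ shows that $\mathbb E|\mathrm{Cov}(s_u,s_v)|\le m(L)$. ∎
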